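# Time and spectral domain relative entropy beyond Gaussian processes: An exact formula and the cases of equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante, Masiero and Pavon proved that the time and spectral domain relative entropy rates coincide for two stationary Gaussian processes with piecewise continuous, coercive spectra. We keep the reference process Gaussian and let the other be any stationary process, or random field, with a spectral density. Under an integrability condition on the spectra, we show that the spectral rate never exceeds the time domain rate. When the latter is finite, we compute all limit points of the sequence defining the spectral rate, and we determine exactly when the two rates agree: the process must be Gaussian conditionally on a factor of zero entropy, with conditional covariance invariant under even shifts. For functions of an i.i.d. sequence, equality therefore characterizes Gaussianity.

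## I. Introduction

The relative entropy rate of two stationary Gaussian processes is a multivariate Itakura–Saito distance between their spectra, a fact going back to Pinsker [3]. Ferrante, Masiero and Pavon [1] built a spectral estimator on this distance and supported their choice with an invariance principle. They cut the unit circle into $N$ equal arcs, with $N$ even, and divided by $N$ the relative entropy between the increments of the two spectral representations over these arcs. By [1, Theorem 9.1], the limit equals the time domain rate when both processes are Gaussian with piecewise continuous, coercive spectra. Ciccone and Ferrante [2] extended the principle to homogeneous Gaussian random fields.

Both rates make sense without Gaussianity. In that case, however, the spectral increments are in general dependent, and the argument of [1] is unavailable. Central limit theorems for Fourier transforms [15], [16] do not determine the joint entropy of all $N$ increments. We know of no earlier comparison of the two rates for non-Gaussian processes.

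Let $z$ be Gaussian and let $y$ be stationary on $\mathbb Z^d$, not necessarily ergodic. We replace continuity and coercivity of the spectra by an integrability condition and prove three results.

1. The spectral rate is at most the time domain rate $\mathbb D_r(y\|z)$.
2. If $\mathbb D_r(y\|z)<\infty$, the two rates coincide if and only if $y$ is *Gaussian modulo zero entropy* (Definition 5.1). For mixing $y$, this means that $y$ is the independent sum of a Gaussian process and a process of zero Kolmogorov–Sinai entropy.
3. If $\mathbb D_r(y\|z)<\infty$, an exact formula replaces the invariance principle. For $d=1$ and $y$ mixing of all orders, it reads
$$\mathbb D_r(d\hat y\|d\hat z)=\int_0^1\mathbb D_r\Big(\sum_{l\in\mathbb Z}\frac{\sin\pi t}{\pi(t+l)}\,y^{(l)}\,\Big\|\,z\Big)\,dt,$$
where the $y^{(l)}$ are independent copies of $y$.

Our starting point is that the spectral increments are equivalent to one output sample of an all-pass filter bank. The effect of filters on entropy rates is classical [4]–[6]; we prove the version needed here, where the symbol is discontinuous. For scalar i.i.d. processes, the resulting entropy inequality is a form of the entropy power inequality [7]. See [8] for divergence rates of independent sums.

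The analysis of equality borrows several ideas. Writing an entropy deficit as an integral of estimation errors follows [9], [10]; see [11] for the Fisher information version. Posterior covariances and Gaussian mixtures play a similar role in the finite-dimensional stability results of [12], [13]. The passage to the tail $\sigma$-field comes from the theory of Gaussian Gibbs measures [14, Ch. 13].

Section II recalls the facts on entropy that we use. Section III introduces the filter bank. In Section IV we compute the asymptotic entropy of the increments, and in Section V we decide when it equals the entropy rate. The main result, Theorem 6.1, is in Section VI, together with examples. Auxiliary lemmata are proved in the Appendix.

## II. Background on entropy for stationary fields

Let $(T^k)_{k\in\mathbb Z^d}$ be a measure-preserving action on a standard probability space. All $\sigma$-fields are completed. A *field* is a family $x_k=x_0\circ T^k$ of real, zero-mean, square-integrable random vectors. We write $x_A=(x_k)_{k\in A}$, $\Lambda_N=\{0,\dots,N-1\}^d$ and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. On $\mathbb Z^d$ we use the maximum norm. The letter $w$ denotes an independent standard Gaussian white noise, and $x^\varepsilon:=x+\sqrt\varepsilon\,w$. Differential entropy is denoted by $h$ and discrete entropy by $H$.

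**Definition 2.1.** A *factor* is a $\sigma$-field $\mathcal Z$ invariant under all $T^k$. It has *zero entropy* if $H((Q\circ T^k)_{k\in\Lambda_N})=o(N^d)$ for every finite-valued, $\mathcal Z$-measurable $Q$.

We use the following standard facts, in which $X$ is square-integrable with values in $\mathbb R^n$.

**(E1)** $h(X)\le\frac n2\log(2\pi e\,\mathbb E|X|^2/n)$. The value $-\infty$ is allowed.

**(E2)** If $(X_r,U_r)\to(X,U)$ in law and $\sup_r\|X_r\|_2<\infty$, then $\limsup_r h(X_r|U_r)\le h(X|U)$. Indeed, for a density $q\propto e^{-|x|}$,
$$h(X|U)=-\mathbb E\log q(X)-\mathbb D(P_{X,U}\|q\otimes P_U),$$
and relative entropy is weakly lower semicontinuous.

**(E3)** For a field $x$ and a factor $\mathcal Z$,
$$h_r(x|\mathcal Z):=\lim_N N^{-d}h(x_{\Lambda_N}|\mathcal Z)=\inf_A|A|^{-1}h(x_A|\mathcal Z),$$
where $A$ ranges over finite nonempty sets. This follows from Shearer's inequality [17], applied to the translates of $A$. For trivial $\mathcal Z$ we write $h_r(x)$. By (E2), $h_r$ is upper semicontinuous under $L^2$ convergence. In particular, $h_r(x^\varepsilon)\downarrow h_r(x)$ as $\varepsilon\downarrow0$.

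**(E4)** If $G$ is standard Gaussian and independent of $X$, then [9]
$$h(\sqrt\gamma X+G)=h(G)+\frac12\int_0^\gamma\big\|X-\mathbb E[X|\sqrt sX+G]\big\|_2^2\,ds.$$

**(E5)** The density $p$ of $X+G$ is smooth and positive, and $-\nabla^2\log p(X+G)=I-\operatorname{Cov}(G|X+G)$ [18].

The next three lemmata are proved in the Appendix. The second is a variant of a result of Polyanskiy and Wu [19].

**Lemma 2.1.** *For each $N$ in a sequence, let $(X_j,U_j)_{j\in\Lambda_N}$ be random vectors of fixed dimensions with $\sum_j\mathbb E|X_j|^2=O(N^d)$. Fix $M$, and let $J$ be independent and uniform on $\Lambda_{N-M+1}$. If $(X_{J+\Lambda_M},U_{J+\Lambda_M},J/N)\to(X',U',\tau)$ in law, then*
$$\limsup N^{-d}h(X|U)\le M^{-d}h(X'|U',\tau).$$

**Lemma 2.2.** *Let $X,X'$ be square-integrable in $\mathbb R^n$ with $\|X-X'\|_2^2\le n\varepsilon\delta^2$, and let $G$ be an independent standard Gaussian vector. Then*
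$$|h(X+\sqrt\varepsilon G)-h(X'+\sqrt\varepsilon G)|\le n(\delta+\delta^2/2).$$

**Lemma 2.3.** *Let $\mathcal Z$ be a factor.*

1. *If $\mathcal Z$ has zero entropy, then $h_r(x|\mathcal Z)=h_r(x)$ for every field $x$.*
2. *If $y$ is a field and $\mathcal Z\subset\sigma(y)\cap\sigma(\sqrt\gamma\,y+w)$ for arbitrarily small $\gamma>0$, then $\mathcal Z$ has zero entropy. The noise $w$ may depend on $\gamma$.*

## III. Spectral increments and an all-pass filter bank

From now on, $y$ is an $\mathbb R^m$-valued field with spectral density $\Phi_y$. Thus
$$\mathbb E\,y_ky_0^\top=\int e^{\mathrm ik\cdot\vartheta}\Phi_y,\qquad y_k=\int e^{\mathrm ik\cdot\vartheta}\,d\hat y(\vartheta).$$
When no measure is indicated, integrals are taken against normalized Lebesgue measure on $[0,2\pi)^d$. For $k\in\Lambda_N$, let $\Theta_k=\frac{2\pi}N(k+[0,1)^d)$, with center $\omega_k$. Set $\hat Y_N=(\hat y(\Theta_k))_{k\in\Lambda_N}$, and define $\hat Z_N$ likewise for a second such field $z$.

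**Definition 3.1** ([1] for $d=1$). Put $\mathbb D_N:=N^{-d}\,\mathbb D(\hat Y_N\|\hat Z_N)$. The *time domain* and *spectral* relative entropy rates are
$$\mathbb D_r(y\|z):=\lim_NN^{-d}\,\mathbb D(y_{\Lambda_N}\|z_{\Lambda_N}),\qquad\mathbb D_r(d\hat y\|d\hat z):=\lim_{N\ \mathrm{even}}\mathbb D_N,$$
whenever the limits exist.

Define $u(y)=(u_j)_{j\in\Lambda_N}$ by
$$u_j:=\sum_{k\in\Lambda_N}e^{\mathrm ij\cdot\omega_k}\,\hat y(\Theta_k).\tag{1}$$
The matrix $N^{-d/2}(e^{\mathrm ij\cdot\omega_k})$ is unitary, so
$$\mathbb D_N=N^{-d}\,\mathbb D(u(y)\|u(z)).\tag{2}$$

For $t\in[0,1]^d$, let $b_t$ be the periodic function equal to $\exp(-\mathrm i\sum_st_s(\varphi_s-\pi))$ on $[0,2\pi)^d$. Its Fourier coefficients are
$$a_l(t)=\prod_{s=1}^d\frac{\sin\pi t_s}{\pi(t_s+l_s)},\qquad l\in\mathbb Z^d,$$
extended by continuity in $t$. Since $|b_t|=1$, we have $\sum_la_l(t)^2=1$. For $\vartheta\in\Theta_k$ we have $e^{\mathrm ij\cdot\omega_k}=e^{\mathrm ij\cdot\vartheta}b_{j/N}(N\vartheta)$. Therefore
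$$u_j=\int e^{\mathrm ij\cdot\vartheta}b_{j/N}(N\vartheta)\,d\hat y(\vartheta)=\sum_la_l(j/N)\,y_{j+lN},\tag{3}$$
where the series is the $L^2$ limit of its Fejér sums. In particular, $u(y)$ is real.

We shall need a uniform truncation of (3). Let $c^L(t)=(c_l(t))_{|l|\le L}$ be the coefficient vector of the $L$th Fejér mean of $b_t$, normalized to unit length. The family $\{b_t\}$ is compact in $L^2$, so $c^L(t)\to a(t)$ in $\ell^2$, uniformly in $t$. For large $L$, the symbol of $c^L(t)$ is bounded by $2$. Hence, for every $R>0$,
$$\Big\|\sum_l(a_l(t)-c_l(t))\,y_{j+lN}\Big\|_2^2\le R\,|a(t)-c^L(t)|^2+9\int(\operatorname{tr}\Phi_y-R)_+ .\tag{4}$$
The left side thus tends to zero as $L\to\infty$, uniformly in $t$, $j$ and $N$.

**Lemma 3.1.** *Let $x$ be a field with a spectral density. Let $S(\varphi)$ be diagonal with entries $\mathrm is_p(\varphi)$, where each $s_p$ is real, odd and bounded on the torus. If $x'$ is the output of the filter $e^{S}$ driven by $x$, then $\sigma(x')=\sigma(x)$ and $h_r(x')=h_r(x)$.*

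The proof is in the Appendix. Apply the lemma to the blocked field $l\mapsto(y_{j+lN})_{j\in\Lambda_N}$, with the filter $b_{j/N}$ acting on component $j$. By (3), the output is $V_l:=u(y)\circ T^{lN}$. Consequently,
$$V_0=u(y),\qquad h_r(V)=N^dh_r(y).\tag{5}$$

When $h_r(y)>-\infty$, define the *entropy gap*
$$\Delta_N(y):=N^{-d}h(u(y))-h_r(y).$$
With $x(\gamma):=\sqrt\gamma\,y+w$, define also
$$\eta_N(\gamma):=N^{-d}\big\|\mathbb E[u(y)|x(\gamma)]-\mathbb E[u(y)|u(x(\gamma))]\big\|_2^2 .$$

**Proposition 3.1.** *If $h_r(y)>-\infty$, then for all $N$ and $\varepsilon>0$,*
$$0\le\Delta_N(y^\varepsilon)\le\Delta_N(y),\qquad\int_0^\infty\eta_N(\gamma)\,d\gamma\le2\Delta_N(y).$$

*Proof.* By (5), $N^d\Delta_N(y)=h(V_0)-h_r(V)\ge0$, and the same argument applies to $y^\varepsilon$.

Let $G$ be the output of the filter bank driven by $w$. It is again a standard Gaussian white noise. Since the $G_l$ are independent, every cube $A$ satisfies
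$$\begin{aligned}h(V_A+\sqrt\varepsilon G_A)-h(V_A)&=I(G_A;V_A+\sqrt\varepsilon G_A)\\&\ge\sum_{l\in A}I(G_l;V_l+\sqrt\varepsilon G_l)=|A|\,[h(V_0+\sqrt\varepsilon G_0)-h(V_0)].\end{aligned}$$
Dividing by $|A|$ and letting $A$ grow gives $\Delta_N(y^\varepsilon)\le\Delta_N(y)$.

Next apply (E4) to $V_A$. For all but $o(|A|)$ sites $l$, the error in estimating $V_l$ from the observations in $A$ lies between the error based on all observations and the error based on a fixed window around $l$. Martingale convergence and dominated convergence give
$$h_r(\sqrt\gamma V+G)=h(G_0)+\frac12\int_0^\gamma\|V_0-\mathbb E[V_0|x(s)]\|_2^2\,ds,$$
where we used $\sigma(\sqrt sV+G)=\sigma(x(s))$. Subtract this from (E4) for $V_0$. By Pythagoras' theorem,
$$\frac12\int_0^\gamma\eta_N(s)\,ds=\Delta_N(x(\gamma))=\Delta_N(y^{1/\gamma})\le\Delta_N(y).$$
Let $\gamma\to\infty$. ∎

## IV. The asymptotic entropy of the increments

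The arrays $(y_{j+lN})_{j,l\in\mathbb Z^d}$ form a tight family as $N$ varies. Every sequence $N\to\infty$ therefore has a subsequence along which their finite-dimensional laws converge. We call the limit $(y^{(l)}_j)$ a *limit array*.

A limit array is stationary in $j$, and each row $y^{(l)}$ has the law of $y$. Distinct rows are uncorrelated, by the Riemann–Lebesgue lemma and uniform integrability. Hence
$$y^{[t]}:=\sum_la_l(t)\,y^{(l)}\tag{6}$$
converges in $L^2$ and is a field with spectral density $\Phi_y$. The function $t\mapsto h_r(y^{[t]})$ is upper semicontinuous and bounded above.

**Theorem 4.1.** *Suppose $h_r(y)>-\infty$. Along any sequence of $N$ that defines a limit array,*
$$N^{-d}h(u(y))\longrightarrow\int_{[0,1]^d}h_r(y^{[t]})\,dt.$$

*Proof.* *Upper bound.* Let $J$ be as in Lemma 2.1, and let $\tau$ be uniform on $[0,1]^d$ and independent of the array. By stationarity, $(y_{J+j+lN})_{j,l}$ is independent of $J$. Together with (4) and the continuity of $c^L$, this gives
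$$(u_{J+\Lambda_M},J/N)\to(y^{[\tau]}_{\Lambda_M},\tau)\quad\text{in law}.$$
Lemma 2.1 yields $\limsup N^{-d}h(u(y))\le\int M^{-d}h(y^{[t]}_{\Lambda_M})\,dt$. Let $M\to\infty$ through powers of two and use monotone convergence.

*Lower bound.* Fix $\varepsilon>0$ and a large $L$. Put $x=y^\varepsilon$ and $K=(2L+1)^d$. The limit array $(x^{(l)})$ of $x$ is obtained by adding independent white noises of variance $\varepsilon$ to the rows $y^{(l)}$.

Choose an orthogonal $K\times K$ matrix $O(t)$ whose row of index $0$ is $c^L(t)$. On $(0,1)^d$ we can choose it continuously, as the reflection exchanging $c^L(t)$ with the coordinate vector of index $0$. Apply $O(j/N)$ to $(x_{j+lN})_{|l|\le L}$. Call the component of index $0$ $U_j$, and the remaining components $W_j$, so that
$$U_j=\sum_lc_l(j/N)\,x_{j+lN}.$$
The pair $(U,W)$ is an orthogonal image of the restriction of $x$ to a cube with $KN^d$ sites. Thus
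$$h(U)+h(W|U)\ge KN^dh_r(x).$$
By Lemma 2.1, the chain rule and orthogonality of $O(t)$,
$$\begin{aligned}\limsup N^{-d}h(W|U)&\le M^{-d}\int\Big[h\big((x^{(l)}_{\Lambda_M})_{|l|\le L}\big)-h\Big(\sum_lc_l(t)x^{(l)}_{\Lambda_M}\Big)\Big]dt\\&\le KM^{-d}h(x_{\Lambda_M})-\int h_r\Big(\sum_lc_l(t)x^{(l)}\Big)dt.\end{aligned}$$
All these entropies are finite because of the added noise. Letting $M\to\infty$ gives
$$\liminf N^{-d}h(U)\ge\int h_r\Big(\sum_lc_l(t)x^{(l)}\Big)dt.$$

Since $|c^L(t)|=1$, the noise on each side is white with variance $\varepsilon$. By (4) and Lemma 2.2 we may let $L\to\infty$, obtaining
$$\liminf N^{-d}h(u(y^\varepsilon))\ge\int h_r\big((y^{[t]})^\varepsilon\big)\,dt\ge\int h_r(y^{[t]})\,dt.$$
Finally, Proposition 3.1 gives
$$N^{-d}h(u(y))\ge N^{-d}h(u(y^\varepsilon))-[h_r(y^\varepsilon)-h_r(y)].$$
The bracket does not depend on $N$ and tends to zero with $\varepsilon$. ∎

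## V. Vanishing of the entropy gap

**Definition 5.1.** The field $y$ is *Gaussian modulo zero entropy* if there is a zero-entropy factor $\mathcal Z$ such that $y$ is conditionally Gaussian given $\mathcal Z$, and $\Gamma_{jk}:=\operatorname{Cov}(y_j,y_k|\mathcal Z)$ satisfies
$$\Gamma_{j+2n,\,k+2n}=\Gamma_{jk}\quad\text{a.s.},\qquad j,k,n\in\mathbb Z^d.\tag{7}$$

Degenerate Gaussian laws are allowed, and the conditional mean is unrestricted. The period two in (7) reflects the restriction to even $N$ in Definition 3.1. Throughout this section, $N$ is even.

### A. Sufficiency

**Theorem 5.1.** *If $y$ is Gaussian modulo zero entropy, then $N^{-d}h(u(y))\to h_r(y)$. This includes the case $h_r(y)=-\infty$.*

*Proof.* By (5), only the upper bound is needed. Let $x=y^\varepsilon$ and $\beta_M=M^{-d}h(x_{\Lambda_M})-h_r(x)$, so that $\beta_M\to0$. Lemma 2.3 and (E3) imply, for disjoint translates $A,A'$ of $\Lambda_M$,
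$$I(x_A;\mathcal Z)\le M^d\beta_M,\qquad I(x_A;x_{A'}|\mathcal Z)\le2M^d\beta_M.\tag{8}$$

Fix $L$ and $M$, and put $K=(2L+1)^d$. Define
$$U_j=\sum_lc_l(t_j)\,x_{j+lN},\qquad t_j=M\lfloor j/M\rfloor/N,\qquad j\in\Lambda_N.$$
Apart from $O(N^{d-1})$ sites, $\Lambda_N$ is tiled by cubes $A$ of side $M$ on which $t_j$ is constant. On such a cube, $U_A=\sum_lc_l\,x_{A+lN}$.

Given $\mathcal Z$, the vectors $x_{A+lN}$ are jointly Gaussian. By (7), they share one covariance matrix $R\ge\varepsilon I$. Denote their cross-covariances by $R_{ll'}$. Concavity of $\log\det$ gives
$$h(U_A|\mathcal Z)\le h(x_A|\mathcal Z)+\frac12\sum_{l\ne l'}c_lc_{l'}\,\mathbb E\operatorname{tr}(R^{-1}R_{ll'}).$$
Let $\rho_i$ be the $mM^d$ singular values of $R^{-1/2}R_{ll'}R^{-1/2}$. By (8),
$$\mathbb E\sum_i\rho_i^2\le-\mathbb E\sum_i\log(1-\rho_i^2)=2I(x_{A+lN};x_{A+l'N}|\mathcal Z)\le4M^d\beta_M.$$
Hence $\mathbb E|\operatorname{tr}(R^{-1}R_{ll'})|\le2M^d\sqrt{m\beta_M}$. As $(\sum_l|c_l|)^2\le K$, we get
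$$M^{-d}h(U_A|\mathcal Z)\le h_r(x)+\beta_M+K\sqrt{m\beta_M}.$$

The vector $U$ depends only on the restriction of $x$ to a cube of side $(2L+1)N$. Thus $I(U;\mathcal Z)=o(N^d)$ by (8). Summing over the cubes $A$, and using (E1) on the remaining sites, we find
$$\limsup N^{-d}h(U)\le h_r(x)+\beta_M+K\sqrt{m\beta_M}.$$
By Lemma 2.2 and continuity of $c^L$, the left side is unchanged if $t_j$ is replaced by $j/N$. After this replacement, let $M\to\infty$. Then let $L\to\infty$, using (4) and Lemma 2.2. This gives
$$\limsup N^{-d}h(u(y))\le\limsup N^{-d}h(u(y^\varepsilon))\le h_r(y^\varepsilon).$$
Let $\varepsilon\downarrow0$. ∎

### B. Necessity

We first show that a vanishing gap forces the posterior covariances to be invariant under even shifts.

**Proposition 5.1.** *Suppose $h_r(y)>-\infty$ and $\Delta_N(y)\to0$. For almost every $\gamma>0$, each random matrix $\operatorname{Cov}(w_j,w_k|x(\gamma))$ is invariant under $T^{2n}$ for all $n\in\mathbb Z^d$.*

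*Proof.* By Proposition 3.1, $\eta_N\to0$ in $L^1(0,\infty)$. Choose even $N_r\to\infty$ such that $\eta_{N_r}(\gamma)+\eta_{N_r+2}(\gamma)\to0$ for almost every $\gamma$. Fix such a $\gamma$, write $x=x(\gamma)$, and let $N$ run through either $N_r$ or $N_r+2$.

*Step 1: an integration by parts.* For $v\in\ell^2(\mathbb Z^d;\mathbb R^m)$, put
$$w_v=\sum_kv_k^\top w_k,\qquad e_v=w_v-\mathbb E[w_v|x].$$
A *test function* is a smooth function $f$ of finitely many coordinates of $x$ with $\kappa_f:=\sup|f|+\sup|\nabla f|<\infty$. Write $\langle v',v\rangle_f:=\mathbb E[f\,e_{v'}e_v]$.

Let $F\in L^2$ be measurable with respect to $y$ and the variables $w_{v''}$ with $v''\perp v$. We claim that
$$|\langle v',v\rangle_f|\le\kappa_f\,|v|\,\|e_{v'}-F\|_2.\tag{9}$$
Set $\zeta=fw_v-\partial_vf$, so that $\|\zeta\|_2\le\kappa_f|v|$. Gaussian integration by parts in $w_v$, conditionally on $y$ and the orthogonal noise variables, gives $\mathbb E[F\zeta]=0$. Since $\mathbb E[e_{v'}|x]=0$, we also have $\mathbb E[e_{v'}\zeta]=\langle v',v\rangle_f$. Now (9) follows from the Cauchy–Schwarz inequality.

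*Step 2: two applications of (9).* Let $\mathbf 1_k^q$ be the unit vector at site $k$ and component $q$. Suppose $v$ vanishes at all sites within distance $R$ of $k$. Taking $F=w_k^q-\mathbb E[w_k^q\,|\,x_n,\ |n-k|\le R]$ gives
$$|\langle\mathbf 1_k^q,v\rangle_f|\le\kappa_f|v|\,\rho(R).\tag{10}$$
Here $\rho(R)$ does not depend on $k$, and it tends to zero by martingale convergence.

Next let $\alpha_j^p=\sum_la_l(j/N)\mathbf 1^p_{j+lN}$ for $j\in\Lambda_N$. The variables $w_{\alpha_j^p}$ are the components of $u(w)$. With $u=u(y)$, we have $e_{\alpha_j^p}=-\sqrt\gamma\,(u_j^p-\mathbb E[u_j^p|x])$. If $v$ is orthogonal to all the vectors $\alpha_{j'}^{p'}$, we may take $F=-\sqrt\gamma\,(u_j^p-\mathbb E[u_j^p|u(x)])$. This gives
$$|\langle\alpha_j^p,v\rangle_f|\le\kappa_f|v|\sqrt\gamma\,\delta_j,\qquad\delta_j:=\big\|\mathbb E[u_j|x]-\mathbb E[u_j|u(x)]\big\|_2.\tag{11}$$

*Step 3: comparison of two blocks.* Fix a lag $i\in\mathbb Z^d$, components $p,q$, a test function $f$, and a standard basis vector $\nu$ of $\mathbb Z^d$. Let $C=\operatorname{Cov}(w_i^p,w_0^q|x)$.

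Since $\sum_j\delta_j^2=N^d\eta_N(\gamma)$, we can choose $j=j(N)$ with $t:=j/N\in[\frac14,\frac34]^d$ and $\delta_j\to0$. Put $k=j-i$, which lies in $\Lambda_N$ for large $N$. Put also $f'=f\circ T^k$ and
$$v=a_\nu(k/N)\,\mathbf 1_k^q-a_0(k/N)\,\mathbf 1_{k+N\nu}^q.$$
This vector is orthogonal to every $\alpha_{j'}^{p'}$. By (11), $\langle\alpha_j^p,v\rangle_{f'}\to0$.

All sites in the support of $\alpha_j^p$ other than $j$ are at distance at least $N-|i|$ from $k$. All those other than $j+N\nu$ are at distance at least $N-|i|$ from $k+N\nu$. By (10) and stationarity,
$$\langle\alpha_j^p,\mathbf 1_k^q\rangle_{f'}=a_0(t)\,\mathbb E[fC]+o(1),\qquad\langle\alpha_j^p,\mathbf 1_{k+N\nu}^q\rangle_{f'}=a_\nu(t)\,\mathbb E[f\,(C\circ T^{N\nu})]+o(1).$$
Now $k/N-t\to0$, and $a_0a_\nu$ is bounded away from zero on $[\frac14,\frac34]^d$. We conclude that
$$\mathbb E[f\,(C\circ T^{N\nu})]\to\mathbb E[fC]\tag{12}$$
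for every test function $f$, along both $N_r$ and $N_r+2$.

Use (12) along $N_r+2$ with $f$, and along $N_r$ with $f\circ T^{-2\nu}$. The two left sides coincide, so $\mathbb E[fC]=\mathbb E[f\,(C\circ T^{2\nu})]$. Since $C$ is integrable and $x$-measurable, $C=C\circ T^{2\nu}$ a.s. Every posterior covariance entry is a shift of some such $C$. ∎

**Theorem 5.2.** *If $h_r(y)>-\infty$ and $\Delta_N(y)\to0$, then $y$ is Gaussian modulo zero entropy, with a factor $\mathcal Z\subset\sigma(y)$.*

*Proof.* Adjoin independent standard Brownian motions $B_k$ in $\mathbb R^m$ and put $\xi_k(s)=sy_k+B_k(s)$. We may realize $x(\gamma)$ as $\xi(\gamma)/\sqrt\gamma$.

*Step 1: finite sets.* Fix $\gamma$ as in Proposition 5.1 and a finite set $A$, and write $x=x(\gamma)$. The matrix $P_A:=I-\operatorname{Cov}(w_A|x)$ is an integrable function of $x$, invariant under even shifts. It is therefore measurable with respect to $x_{A^c}$. To see this, approximate it in $L^1$ by a function of a finite window, and move the window out of $A$ by an even shift.

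Apply (E5) conditionally on $x_{A^c}$. The conditional density $p$ of $x_A$ is smooth and positive, and $-\nabla^2\log p=P_A$ is constant in $x_A$. Hence $p$ is Gaussian with covariance $P_A^{-1}$. Now $w_A$ is independent of $(y,x_{A^c})$. Dividing characteristic functions shows that $y_A$ is Gaussian given $x_{A^c}$, with covariance $(P_A^{-1}-I)/\gamma$. This random matrix is invariant under even shifts.

*Step 2: passage to the limit.* Define
$$\mathcal G(\gamma,A)=\sigma\big(\xi_k(s):s\le\gamma,\ k\notin A\big),\qquad\mathcal Z=\bigcap_{\gamma>0,\ A\text{ finite}}\mathcal G(\gamma,A).$$
Then $\mathcal Z$ is a factor. The bridges $\xi_k(s)-\frac s\gamma\xi_k(\gamma)$, $s\le\gamma$, are independent of $(y,x(\gamma))$. Conditioning $y$ on $\mathcal G(\gamma,A)$ is thus the same as conditioning it on $x(\gamma)_{A^c}$.

Choose $\gamma_r\downarrow0$ as in Proposition 5.1, and cubes $A_r\uparrow\mathbb Z^d$. Then $\mathcal G(\gamma_r,A_r)\downarrow\mathcal Z$. By reverse martingale convergence, the conditional law of any fixed $y_A$ converges weakly, almost surely, to its law given $\mathcal Z$. A weak limit of Gaussian laws is Gaussian, and the covariances converge. So $y$ is Gaussian given $\mathcal Z$, and $\Gamma_{jk}\circ T^{2n}=\Gamma_{jk}$. Since $\mathcal Z$ is a factor, $\Gamma_{jk}\circ T^{2n}=\Gamma_{j+2n,k+2n}$. This proves (7).

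*Step 3: zero entropy.* Kolmogorov's zero-one law, applied conditionally on $y$, gives
$$\mathcal Z\subset\bigcap_A\sigma\big(y,(B_k)_{k\notin A}\big)=\sigma(y).$$
For $E\in\mathcal Z$ and any $\gamma>0$, it follows that
$$1_E=\mathbb E[1_E|\mathcal G(\gamma,\emptyset)]=\mathbb E[1_E|x(\gamma)].$$
Thus $\mathcal Z\subset\sigma(x(\gamma))$ for every $\gamma>0$, and Lemma 2.3 applies. ∎

## VI. Time and spectral domain relative entropy rates

Let $z$ be an $\mathbb R^m$-valued Gaussian field with spectral density $\Phi_z>0$ a.e. We assume one of the following conditions.

- **(A1)** $\Phi_y\in L^p$ and $\Phi_z^{-1}\in L^q$, for some $p,q\in[1,\infty]$ with $1/p+1/q=1$.
- **(A2)** $\Phi_y\le c\,\Phi_z$ a.e. for some constant $c$, and $h_r(z)>-\infty$.

If $\Phi_z$ is coercive, (A1) holds for every $\Phi_y$.

**Lemma 6.1.** *Under (A1) or (A2), $h_r(z)$ is finite. If $(X,Z)$ denotes either $(y_{\Lambda_N},z_{\Lambda_N})$ or $(u(y),u(z))$, then*
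$$N^{-d}\operatorname{tr}\big[\operatorname{Cov}(Z)^{-1}\operatorname{Cov}(X)\big]\to\int\operatorname{tr}(\Phi_z^{-1}\Phi_y)<\infty.$$

The proof is in the Appendix. We can now state the main result.

**Theorem 6.1.** *Let $y$ be any field with a spectral density, and let $z$ be a Gaussian field such that (A1) or (A2) holds. Then $\mathbb D_r(y\|z)$ exists in $[0,\infty]$. Moreover, with $N$ even:*

1. *$\limsup_N\mathbb D_N\le\mathbb D_r(y\|z)$.*
2. *If $y$ is Gaussian modulo zero entropy, the spectral rate exists and*
$$\mathbb D_r(d\hat y\|d\hat z)=\mathbb D_r(y\|z).\tag{13}$$
*Conversely, if (13) holds with a finite value, then $y$ is Gaussian modulo zero entropy.*
3. *If $\mathbb D_r(y\|z)<\infty$, then along every sequence that defines a limit array,*
$$\mathbb D_N\to\int_{[0,1]^d}\mathbb D_r(y^{[t]}\|z)\,dt,\tag{14}$$
*with $y^{[t]}$ as in (6). Every limit point of $\mathbb D_N$ has this form.*

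*Proof.* If $X,Z$ are centered in $\mathbb R^n$ and $Z$ is a nondegenerate Gaussian vector, then
$$\mathbb D(X\|Z)=h(Z)-h(X)+\tfrac12\big(\operatorname{tr}[\operatorname{Cov}(Z)^{-1}\operatorname{Cov}(X)]-n\big).$$
Set $\chi=h_r(z)+\frac12\int\operatorname{tr}(\Phi_z^{-1}\Phi_y-I)$. Theorem 5.1, with the trivial factor, gives $N^{-d}h(u(z))\to h_r(z)$. By (2) and Lemma 6.1,
$$\mathbb D_r(y\|z)=\chi-h_r(y),\qquad\mathbb D_N=\chi-N^{-d}h(u(y))+o(1).\tag{15}$$
In particular, $\mathbb D_r(y\|z)$ is finite exactly when $h_r(y)$ is.

Statement 1 now follows from (5), and statement 2 from Theorems 5.1 and 5.2. Since $y^{[t]}$ has spectral density $\Phi_y$, we have $\mathbb D_r(y^{[t]}\|z)=\chi-h_r(y^{[t]})$. Statement 3 then follows from Theorem 4.1 and tightness. ∎

Taking $d=1$, $y$ Gaussian and $\mathcal Z$ trivial recovers [1, Theorem 9.1], with no continuity assumption on either spectrum and no lower bound on $\Phi_y$.

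**Corollary 6.1.** *In the setting of Theorem 6.1, let $\mathbb D_r(y\|z)<\infty$.*

1. *Suppose $y$ is ergodic under even shifts, as every mixing field is. Then (13) holds if and only if $y=g+s$, where $g$ is a Gaussian field, $s$ is an independent field, and $\sigma(s)$ has zero entropy.*
2. *If $y$ is mixing of all orders, the spectral rate exists. It is given by (14), with independent copies $y^{(l)}$ of $y$.*
3. *Suppose $y_k=F((\xi_{k+n})_{n\in\mathbb Z^d})$, with $F$ measurable and $\xi$ i.i.d. Then the spectral rate exists, and it is strictly smaller than $\mathbb D_r(y\|z)$ unless $y$ is Gaussian.*

*Proof.* 1) Assume (13), and take $\mathcal Z\subset\sigma(y)$ from Theorem 5.2. By ergodicity, $\Gamma$ is deterministic. With $s_k=\mathbb E[y_k|\mathcal Z]$, the field $g=y-s$ is therefore Gaussian and independent of $\mathcal Z$. For the converse, take $\mathcal Z=\sigma(s)$.

2) The arrays converge along the whole sequence, and the limit has independent rows.

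3) Such a field is mixing of all orders. It is classical that its zero-entropy factors are trivial; we recall the argument. Let $Q$ be finite-valued and measurable with respect to such a factor, and let $A$ be a cube of side $M$. The blocks $\xi_{A+Mk}$ are independent, so
$$n^dI(\xi_A;Q)\le H\big((Q\circ T^k)_{k\in\Lambda_{nM}}\big)=o(n^d).$$
Thus $Q$ is independent of $\xi$. Being a function of $\xi$, it is constant. So if (13) holds, the field $s$ constructed in 1) vanishes. ∎

**Remark 6.1.** For $d=1$, the recent preprint [20] asserts that mixing implies mixing of all orders. With that result, statement 2 covers every mixing process. None of our proofs uses it.

The following examples, with $d=m=1$, show that subsequences are needed in (14) and that the Gaussianity of $z$ cannot be dropped.

**Example 1 (the spectral rate need not exist).** Let $z$ and $g$ be standard Gaussian white noises. Let $(\sigma_k)$ be positive, nonconstant and of period three, and let $U$ be independent of $g$ and uniform modulo three. The process $y_k=\sigma_{k+U}\,g_k$ is stationary, ergodic and white.

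Given $U$, the $u_j$ are independent Gaussian variables. Since $H(U)=\log3$, writing $a_l=a_l(j/N)$ we obtain
$$\Delta_N(y)=\frac1{2N}\sum_{j=0}^{N-1}\mathbb E\Big[\log\sum_la_l^2\sigma^2_{j+U+lN}-\sum_la_l^2\log\sigma^2_{j+U+lN}\Big]+O(1/N).$$
The bracket is nonnegative, and it vanishes if $3$ divides $N$. Otherwise, strict concavity bounds it below by a positive constant for $j/N\in[\frac14,\frac34]$. By (15), $\mathbb D_N$ has no limit along even $N$. If $(\sigma_k)$ has period two instead, the bracket vanishes for every even $N$, in agreement with (7).

**Example 2 (a non-Gaussian reference).** Let $y$ be Gaussian white noise of variance $\sigma^2$, and let $z$ be i.i.d. with density $\frac12e^{-|x|}$. For large $\sigma$,
$$\mathbb D_r(y\|z)=\mathbb E|y_0|+\log2-h(y_0)\le\mathbb E|y_0|.$$
By (2) and (3), $\mathbb D_N=\frac1N\sum_j\mathbb D(y_0\|Z_{j/N})$, where $Z_t=\sum_la_l(t)z_l$.

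Put $\lambda=1.09$ for $t\in[\frac14,\frac34]$, where $\max_l|a_l(t)|<0.901$, and $\lambda=0.99$ elsewhere. Then $\lambda|a_l(t)|\le0.99$ for all $l$ and $t$. Hence
$$\mathbb Ee^{\lambda|Z_t|}\le2\prod_l(1-\lambda^2a_l(t)^2)^{-1}\le e^{C}$$
for an absolute constant $C$. The variational formula for relative entropy gives $\mathbb D(y_0\|Z_t)\ge\lambda\,\mathbb E|y_0|-C$. Therefore $\liminf\mathbb D_N\ge1.04\,\mathbb E|y_0|-C$, which exceeds $\mathbb D_r(y\|z)$ for large $\sigma$.

## VII. Conclusion

For a Gaussian reference satisfying (A1) or (A2) and a finite time domain rate, we have determined exactly when the invariance principle of [1] holds. It holds for fields that are Gaussian modulo zero entropy, and for no others. In the remaining cases, passing to the spectral increments loses relative entropy along at least a subsequence, and (14) gives the amount. We do not claim that conditions (A1) and (A2) are necessary.

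## Appendix

*Proof of Lemma 2.1.* For each $o\in\Lambda_M$, take the cubes $j+\Lambda_M\subset\Lambda_N$ with $j\equiv o$ modulo $M$. They are disjoint and cover all but $O(N^{d-1})$ sites. By (E1), the uncovered sites have joint entropy at most $O(N^{d-1}\log N)$. Use subadditivity, discard part of the conditioning, and average over $o$. This gives
$$\begin{aligned}h(X|U)&\le M^{-d}\sum_{j\in\Lambda_{N-M+1}}h(X_{j+\Lambda_M}|U_{j+\Lambda_M})+o(N^d)\\&=M^{-d}(N-M+1)^d\,h(X_{J+\Lambda_M}|U_{J+\Lambda_M},J/N)+o(N^d).\end{aligned}$$
Now apply (E2). ∎

*Proof of Lemma 2.2.* Let $p$ be the density of $Y=X+\sqrt\varepsilon G$, and let $D=X'-X$. We have $\nabla\log p(Y)=-\varepsilon^{-1/2}\mathbb E[G|Y]$ and, by (E5), $-\nabla^2\log p\le\varepsilon^{-1}I$. Therefore
$$h(Y+D)\le-\mathbb E\log p(Y+D)\le h(Y)+\sqrt{n/\varepsilon}\,\|D\|_2+\frac{\|D\|_2^2}{2\varepsilon}.$$
Exchanging $X$ and $X'$ gives the other inequality. ∎

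*Proof of Lemma 2.3.* Write $Q_k=Q\circ T^k$.

1) We may assume $h_r(x)>-\infty$. For finite-valued, $\mathcal Z$-measurable $Q$,
$$h(x_{\Lambda_{nM}})\le H(Q_{\Lambda_{nM}})+n^dh(x_{\Lambda_M}|Q).$$
Hence $h_r(x)\le M^{-d}h(x_{\Lambda_M}|Q)$. Mutual information is a supremum over finite partitions, so the infimum of the right side over $Q$ is $M^{-d}h(x_{\Lambda_M}|\mathcal Z)$. Let $M\to\infty$. The reverse inequality holds because conditioning reduces entropy.

2) Fix such a $Q$, an admissible $\gamma$, and $\delta>0$. Choose finite-valued functions $Q'$ of $y$ and $Q''$ of $\sqrt\gamma\,y+w$, both depending only on the sites in some cube $[-R,R]^d$, such that $H(Q|Q')<\delta$ and $H(Q|Q'')<\delta$. By data processing and (E4),
$$H(Q_{\Lambda_N})\le I(Q'_{\Lambda_N};Q''_{\Lambda_N})+2\delta N^d\le\frac\gamma2\,\mathbb E|y_0|^2(N+2R)^d+2\delta N^d.$$
Divide by $N^d$, let $N\to\infty$, and then let $\delta,\gamma\to0$. ∎

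*Proof of Lemma 3.1.* The field $x'$ has a spectral density, and the filter $e^{-S}$ recovers $x$ from it. Thus $\sigma(x')=\sigma(x)$, and it suffices to prove $h_r(x')\ge h_r(x)$.

Suppose first that $S$ is a trigonometric polynomial of degree $r$. It acts on sequences as a real antisymmetric convolution. Its compression $S_N$ to $\Lambda_N$ is a real antisymmetric matrix, so $e^{S_N}$ is orthogonal. Hence $X=e^{S_N}x_{\Lambda_N}$ has the same entropy and total variance as $x_{\Lambda_N}$.

Let $\kappa$ be the sum of the norms of the coefficients of $S$. Both $(S_N^qx_{\Lambda_N})_j$ and $(S^qx)_j$ have $L^2$ norm at most $\kappa^q\|x_0\|_2$. They coincide when $j$ is farther than $qr$ from $\Lambda_N^c$. Summing the exponential series shows that $\|X_j-x'_j\|_2\to0$ as the distance from $j$ to $\Lambda_N^c$ grows, uniformly in $N$. Lemma 2.1 now gives $h_r(x)\le M^{-d}h(x'_{\Lambda_M})$ for every $M$.

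For general $S$, replace each $s_p$ by its Fejér means. These are real, odd and uniformly bounded, and they converge in measure. Since $x$ has a spectral density, the corresponding outputs converge to $x'$ in $L^2$. Upper semicontinuity of $h_r$ completes the proof. ∎

*Proof of Lemma 6.1.* Let $E(\vartheta)=N^{-d/2}(e^{\mathrm ij\cdot\vartheta}I_m)_{j\in\Lambda_N}$, viewed as a block column, so that $E^*E=I_m$. Put $R_N(\Phi)=N^d\int E\Phi E^*$. Then $\operatorname{Cov}(y_{\Lambda_N})=R_N(\Phi_y)$, and likewise for $z$.

If $\Phi_z^{-1}\in L^1$, apply $R_N$ blockwise to $\begin{bmatrix}\Phi_z&I\\I&\Phi_z^{-1}\end{bmatrix}\ge0$ and take a Schur complement. This gives
$$R_N(\Phi_z)^{-1}\le R_N(\Phi_z^{-1}).\tag{16}$$
Hence $\log\det R_N(\Phi_z)\ge-N^d\int\operatorname{tr}\Phi_z^{-1}$, so $h_r(z)$ is finite under (A1) as well as (A2).

In both cases of the lemma, the normalized trace has the form $\int\operatorname{tr}(\Xi_N\Phi_y)$.

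- In the time domain, $\Xi_N=E^*R_N(\Phi_z)^{-1}E$. Here let $\Pi_N\Phi=E^*R_N(\Phi)E$, the Fejér mean of $\Phi$.
- In the spectral domain, let $\Pi_N$ average over the cells $\Theta_k$. By (1) and orthogonality of the increments, $\Xi_N=(\Pi_N\Phi_z)^{-1}$.

In either case, $\Pi_N$ tends strongly to the identity in $L^s$ for $1\le s<\infty$. Moreover,
$$\int\operatorname{tr}(\Xi_N\Phi_z)=m,\qquad(\Pi_N\Phi_z)^{-1}\le\Xi_N\le\Pi_N(\Phi_z^{-1}),$$
the last inequality holding when $\Phi_z^{-1}\in L^1$. These bounds follow from (16) and Jensen's inequality for the matrix inverse.

Fatou's lemma gives $\liminf\int\operatorname{tr}(\Xi_N\Phi)\ge\int\operatorname{tr}(\Phi_z^{-1}\Phi)$ for every $\Phi\ge0$. If $\Phi\le c\,\Phi_z$, apply this also to $c\,\Phi_z-\Phi$, obtaining
$$\int\operatorname{tr}(\Xi_N\Phi)\to\int\operatorname{tr}(\Phi_z^{-1}\Phi).\tag{17}$$
This settles (A2).

Under (A1), let $\Omega_c$ be the set where $\Phi_y\le c\,\Phi_z$ fails. Then (17) applies to $\Phi_y1_{\Omega_c^c}$. On the remaining set,
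$$\limsup_N\int_{\Omega_c}\operatorname{tr}(\Xi_N\Phi_y)\le\lim_N\int_{\Omega_c}\operatorname{tr}\big(\Pi_N(\Phi_z^{-1})\Phi_y\big)=\int_{\Omega_c}\operatorname{tr}(\Phi_z^{-1}\Phi_y),$$
by Hölder's inequality if $q<\infty$ and by dominated convergence if $q=\infty$. The last integral tends to zero as $c\to\infty$. ∎
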